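# Comparison Certificates and the Expressive Power of Symbolic Automatic Relations on Order-Invariant Predicates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Symbolic automatic relations (SARs) have been proposed as a language for models of constrained Horn clauses over integer lists. A predicate can appear in such a model when both it and its negation are definable by SARs with existentially quantified auxiliary lists. For guards in linear integer arithmetic, we determine which order-invariant predicates have this property. They are exactly the decidable ones whose positive and negative instances have *comparison certificates* of bounded width. Hence they can be defined without any arithmetic on list elements. This is false if only the predicate, and not its negation, is assumed definable. As applications, we prove that append, reverse, sorting and permutation have no existential definition with linear guards. We also give clauses that only compare elements and have a definable model, but no order-invariant definable model.

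## 1 Introduction

A solver for constrained Horn clauses (CHCs) that works by constructing a model is limited by the language in which it writes models. For CHCs over integer lists, Shimoda, Kobayashi, Sakayori and Sato [13] proposed *symbolic automatic relations* (SARs), which are recognized by automata that read several lists in lockstep under arithmetic guards. Existential quantification of SARs gives the class $\Sigma_1^{\mathrm{sar}}$. Since a predicate may occur on both sides of a clause, candidate models are taken from the class $\Delta_1^{\mathrm{sar}}$ of predicates that are in $\Sigma_1^{\mathrm{sar}}$ together with their negations.

These classes are powerful. An automaton that reads an auxiliary list together with its tail has, in effect, a nondeterministic integer register. It can add up elements, and it can run a counter machine after the input has ended. Shimoda et al. give many examples of definable predicates and remark, without proof, that append is not expressible. We know of no characterization of either class.

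Many predicates used in verification, such as sortedness, insertion and permutation, are *order-invariant*: they depend on the elements only through their relative order. We ask whether arithmetic on the elements can help to define such a predicate. Throughout the paper, guards are formulas of linear integer arithmetic, as in all the benchmarks of [13].

For $\Sigma_1^{\mathrm{sar}}$, arithmetic does help. Call a pair of mirror positions of a list a *mismatch* if their entries differ, and consider the predicate "the number of mismatches is not 1". An automaton can either guess two mismatches or check that the two halves have the same sum. With comparisons alone, it would have to remember half of a palindrome.

Our main result is that this cannot happen in $\Delta_1^{\mathrm{sar}}$. An order-invariant predicate is in $\Delta_1^{\mathrm{sar}}$ if and only if it is decidable and each instance, positive or negative, can be certified by comparisons while remembering boundedly many elements. If the predicate uses $k$ arithmetic registers and its negation uses $k'$, then $k(k+k'+1)$ remembered elements suffice for the positive instances.

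This paper contributes (i) the above characterization; (ii) proofs that the assumption on the negation is necessary and that quadratic growth is unavoidable; (iii) inexpressibility results for standard list operations; and (iv) an example showing that a CHC solver loses solutions if it tries only order-invariant $\Delta_1^{\mathrm{sar}}$ predicates, even on clauses that contain no arithmetic.

Section 2 fixes notation. Section 3 introduces certificates and states the characterization, whose main direction is proved in Section 4. Section 5 derives the inexpressibility results. Section 6 compares with earlier work, and Section 7 concludes.

## 2 Preliminaries

**Notations.** We write $X[i]$ for the $i$-th entry of a list $X$, counting from 1. If there is no such entry, $X[i]$ is the padding symbol $\square$. We abbreviate "recursively enumerable" to r.e.

### 2.1 Symbolic Automatic Relations

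We recall the definitions of [13]. Terms are built from variables, linear arithmetic, $\mathit{nil}$, $\mathit{cons}$, $\mathit{head}$ and $\mathit{tail}$, where $\mathit{head}(\mathit{nil})=0$ and $\mathit{tail}(\mathit{nil})=\mathit{nil}$. An atom $R_M(\tilde T,\tilde t)$ consists of list terms $\tilde T$, called *tracks*, integer terms $\tilde t$, and a nondeterministic finite automaton $M$. At step $i$, the automaton reads the tuple $\tilde T[i]$, and it stops at the end of the longest track. Its transitions are guarded by Presburger formulas, with padding tests, in this tuple and $\tilde t$. The atom holds if $M$ accepts.

A relation on lists and integers is in $\Sigma_1^{\mathrm{sar}}$ if it is defined by a formula $\exists\tilde z\,\exists\tilde Z.\,R_M(\tilde T,\tilde t)$. It is in $\Delta_1^{\mathrm{sar}}$ if both it and its complement are in $\Sigma_1^{\mathrm{sar}}$. Atoms are closed under Boolean operations and can express list equality [13, Sect. 3.3]. Thus $\Sigma_1^{\mathrm{sar}}$ is closed under $\wedge$, $\vee$ and $\exists$. Every $\Sigma_1^{\mathrm{sar}}$ relation is r.e., so every $\Delta_1^{\mathrm{sar}}$ relation is decidable.

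### 2.2 Order Invariance

The *shape* of an input $(X_1,\dots,X_s,\tilde\jmath)$ consists of the lengths of the lists and the values of the integer arguments $\tilde\jmath$. Given a shape, let $n$ be the largest length. Let $C$ be the set of *cells* $(l,i)$ with $1\le i\le |X_l|$, and let $C_i$ be the set of cells at position $i$. An input of this shape is a vector $x\in\mathbb Z^C$. Two vectors $x,y\in\mathbb Q^C$ have the same *order type* if $x_p\le x_q\Leftrightarrow y_p\le y_q$ for all cells $p,q$.

A relation is *order-invariant* if membership depends only on the shape and the order type. We extend such a relation to rational inputs according to their order types. Integer arguments, such as indices and lengths, may be used in any way. An argument that is to be compared with list elements is passed as a singleton list.

## 3 Comparison Certificates

### 3.1 Certificates and Width

A certificate specifies which values are remembered from one position to the next.

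**Definition 1 (Certificate).** A *trace* of an input $x$ is a sequence $S=(S_1,\dots,S_{n-1})$ of sets of values occurring in $x$. Its *width* is the largest $|S_i|$, or 0 if $n\le1$. An input $x'\in\mathbb Q^C$ of the same shape is an *$S$-variant* of $x$ if there are strictly increasing maps $f_1,\dots,f_n:\mathbb Q\to\mathbb Q$ such that

$$x'_p=f_i(x_p)\ \text{ for } p\in C_i,\qquad f_i=f_{i+1}\ \text{ on } S_i .$$

For an order-invariant $R$, the trace is a *certificate* for $x\in R$ if every $S$-variant is in $R$. We say that $R$ has *width at most $w$* if each $x\in R$ has a certificate of width at most $w$.

**Example 1.** For a single list, the trace $S_i=\{X[i]\}$ preserves the comparison of any two neighbours. Hence sortedness and its negation have width at most 1.

A constant trace $S_i=\{c\}$ preserves which cells are below, equal to and above the remembered value. Hence "$X$ has a repeated entry" and "$X$ is not a permutation of $Y$" have width at most 1.

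The same holds for "some value fills more than half of $X$" and for its negation. Take $c$ to be the $\lceil n/2\rceil$-th smallest entry, which is the only possible majority value. ∎

### 3.2 The Characterization

**Definition 2 (Comparison definition).** A formula $\exists\tilde Z.\,R_M(\tilde T,\tilde\jmath)$ is a *comparison definition* if its list variables can be divided into *data* variables and *control* variables so that:

- every free list variable is a data variable;
- every track is a variable or the tail of a variable;
- every guard is a Boolean combination of padding tests, comparisons of two data tracks, and formulas that mention only control tracks and $\tilde\jmath$.

Such a formula may count, but it never computes with elements of the input lists.

**Theorem 1 (Characterization).** *With guards in linear integer arithmetic, the following are equivalent for every order-invariant relation $R$.*

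1. *$R$ is in $\Delta_1^{\mathrm{sar}}$.*
2. *$R$ is decidable, and both $R$ and its complement have bounded width.*
3. *Both $R$ and its complement have comparison definitions.*

The implication (3)⇒(1) is immediate, and (1)⇒(2) is the subject of Section 4. The equivalence of (2) and (3) follows from the next proposition.

**Proposition 1.** *An order-invariant relation $R$ has a comparison definition if and only if it is r.e. and has bounded width.*

*Proof.* (If) Let $R$ have width at most $w$. Introduce data lists $Y_1,\dots,Y_w$ of length $n+1$. The *$i$-th tuple* consists of the $i$-th entries of the input lists and all $Y_l[i]$ and $Y_l[i+1]$. Let $\theta_i$ record its padding pattern and order type. Then $\theta=\theta_1\cdots\theta_n$ is a word over a finite alphabet.

Call $(\theta,\tilde\jmath)$ *safe* if $R$ contains every rational input with arguments $\tilde\jmath$ that produces $\theta$ for some rational $\tilde Y$. The finitely many order types of these inputs can be computed from $\theta$. Since $R$ is r.e., so is the set of safe pairs.

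An input that produces a safe pair is in $R$. Conversely, let $S$ be a certificate for $x\in R$ of width at most $w$, and choose $\tilde Y$ with $S_i\subseteq\{Y_1[i+1],\dots,Y_w[i+1]\}$. If $(x',\tilde Y')$ produces the same word, some strictly increasing $f_i$ maps the old $i$-th tuple to the new one. Both $f_i$ and $f_{i+1}$ send $Y_l[i+1]$ to $Y'_l[i+1]$, so $x'$ is an $S$-variant. The pair is therefore safe.

It remains to check safety. While reading the input, the automaton accumulates the digits of $\theta$ into one integer on a control track, using multiplication by a constant. It then simulates a counter machine that halts exactly on the safe pairs [10]. As in [13, Sect. 4], each counter is logged in a control list that is read together with its tail.

(Only if) Clearly $R$ is r.e. Fix a satisfying assignment for $x\in R$, where we may assume $n\ge1$. For every data variable $Z$ with $Z[i+1]\ne\square$, put into $S_i$ the greatest entry of $x$ that is at most $Z[i+1]$ and the least that is at least $Z[i+1]$, when they exist. This trace has bounded width.

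Given an $S$-variant, we may take each $f_i$ to be affine between consecutive values of $x$ and of slope 1 outside their range. Then $f_i$ and $f_{i+1}$ agree on each $Z[i+1]$. Replace each data entry $Z[i]$ by $f_{\min(i,n)}(Z[i])$, and multiply all data entries by a common denominator. Every comparison made by the run keeps its outcome, so the variant is in $R$. ∎

## 4 Reduction to Comparisons

### 4.1 Overview

We first count the integers that a definition carries from one position to the next.

**Definition 3 (Dimension).** A relation $R$ has *dimension at most $k$* if, for each shape with $n\ge1$, there are Presburger formulas $\varphi_1,\dots,\varphi_n$ such that, for $x\in\mathbb Z^C$,

$$x\in R\iff\exists r_1,\dots,r_{n-1}\in\mathbb Z^k.\ \bigwedge_{i=1}^n\varphi_i(r_{i-1},\,x|_{C_i},\,r_i). \tag{1}$$

Here $r_0$ and $r_n$ are empty tuples. The formulas may depend on the shape in any way.

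**Lemma 1.** *Every order-invariant $\Sigma_1^{\mathrm{sar}}$ relation has finite dimension.*

The proof is in Appendix A. We shall prove the following separation theorem.

**Theorem 2 (Separation).** *Let $A$ and $B$ be disjoint order-invariant relations of the same arity, of dimension at most $k$ and $k'$ respectively. Then every $x\in A$ has a trace of width at most $k(k+k'+1)$ with no variant in $B$.*

By Lemma 1, this applies to an order-invariant $\Delta_1^{\mathrm{sar}}$ relation and its complement, in both orders. That gives (1)⇒(2) of Theorem 1.

The idea is as follows. We spread the values of $x$ so far apart that the registers can be taken to be formal linear combinations of them. The trace remembers the $k+k'+1$ leading terms of every linear combination of registers. A variant may disturb the lower terms, so the run for $A$ need not accept it.

Suppose, however, that a run for $B$ accepts the variant. The two runs together can enforce at most $k+k'$ equalities across a position. We can therefore perturb the variant so as to break an equality among the leading terms, and the freedom gained absorbs the disturbance. The result is an order type accepted by both runs, which is impossible.

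### 4.2 Translation

Fix a shape with $n\ge1$; the case $n=0$ is trivial. Let $V$ be the rational vector space with basis $\{[c]\mid c\in\mathbb Q\}$. The *support* of $v\in V$ is the finite set of $c$ with nonzero coefficient. We order $V$ by declaring $v>0$ when the largest element of its support has a positive coefficient.

Let $x\in\mathbb Q^C$ have values $c_1<\dots<c_d$. Put $\hat x=([x_p])_{p\in C}$, and let $V_x$ be the span of $[c_1],\dots,[c_d]$. Define a linear map $\mathrm{ev}_N:V_x\to\mathbb Q$ by $[c_j]\mapsto N^j$. For each $v$, the number $\mathrm{ev}_N(v)$ has the sign of $v$ when $N$ is large. For $N\ge2$, the vector $\mathrm{ev}_N(\hat x)$ has the order type of $x$.

**Definition 4 (Chain).** A *$k$-chain* $\Gamma$ is a finite system of constraints $\ell=0$ and $\ell>0$, where each $\ell$ is a homogeneous rational linear form in variables $y=(y_p)_{p\in C}$ and $k$-tuples $r_1,\dots,r_{n-1}$. The constraints are divided into blocks $1,\dots,n$, and block $i$ mentions only $r_{i-1}$, $y|_{C_i}$ and $r_i$. We write $P(\Gamma)$ for the set of $y$-parts of rational solutions. The chain *covers* $x$ if it has a solution $(\hat x,\hat r)$ with entries in $V_x$.

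**Lemma 2.** *If $A$ is order-invariant and has dimension at most $k$, then every rational $x\in A$ is covered by a $k$-chain $\Gamma$ with $P(\Gamma)\subseteq A$.*

*Proof.* Eliminate quantifiers from each $\varphi_i$ in (1). The conjunction becomes a finite disjunction of systems of linear inequalities and congruences in $v=(y,r)$, in which each constraint belongs to one block. Since $\mathrm{ev}_N(\hat x)\in A$, one of these systems, say $\Psi$, has an integer solution $v^N$ with $y$-part $\mathrm{ev}_N(\hat x)$ for infinitely many factorials $N$. Write its inequalities as $Lv\ge\beta$.

Fourier–Motzkin elimination [12] gives rational matrices $L'$ and $G$, depending only on $L$, such that

$$\exists r.\ L(y,r)\ge\beta\iff L'y\ge G\beta .$$

This holds in every ordered rational vector space and for every right-hand side. Each entry of $L'\mathrm{ev}_N(\hat x)$ is a polynomial in $N$ without constant term, and it is bounded below along infinitely many $N$. Hence $L'\hat x\ge0$. Applying the equivalence in $V_x$ with right-hand side 0, we obtain $\hat v=(\hat x,\hat r)$ with $L\hat v\ge0$.

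For each row $\ell$ of $L$, put $\ell=0$ into $\Gamma$ if $\ell(\hat v)=0$, and put $\ell>0$ otherwise. Then $\Gamma$ is a $k$-chain covering $x$.

Choose one of the above $N$ so large that $\mathrm{ev}_N(\hat v)$ is an integer vector divisible by all moduli of $\Psi$. The vector $v^0=v^N-\mathrm{ev}_N(\hat v)$ has $y$-part 0. It satisfies the congruences of $\Psi$ and those inequalities for which $\ell(\hat v)=0$. If $(y,r)$ is a rational solution of $\Gamma$, then $v^0+\mu(y,r)$ is an integer solution of $\Psi$ for a sufficiently large and divisible integer $\mu>0$. Thus $\mu y\in A$, and so $y\in A$. ∎

For a subspace $W\subseteq V$, let $\mathrm{top}_K(W)$ be the set of numbers that are among the $K$ largest elements of the support of some $w\in W$.

**Lemma 3.** $|\mathrm{top}_K(W)|\le K\dim W$.

*Proof.* Vectors whose supports have distinct maxima are linearly independent, so $|\mathrm{top}_1(W)|\le\dim W$. Let $W^\circ$ be the image of $W$ under deletion of the coordinates in $\mathrm{top}_1(W)$. Every nonzero vector loses its leading term, so $\mathrm{top}_K(W)\subseteq\mathrm{top}_1(W)\cup\mathrm{top}_{K-1}(W^\circ)$. The claim follows by induction on $K$. ∎

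We can now define the trace. Let $\Gamma$ be a $k$-chain covering $x$ with solution $(\hat x,\hat r)$. Let $W_i\subseteq V_x$ be the span of the entries of $\hat r_i$, with $W_0=W_n=0$. Put

$$K=k+k'+1,\qquad S_i=\mathrm{top}_K(W_i). \tag{2}$$

By Lemma 3, $S$ is a trace of $x$ of width at most $kK$.

### 4.3 Correctness

**Lemma 4.** *Let $\Gamma$, $x$ and $S$ be as in (2). If an $S$-variant $x'$ is covered by a $k'$-chain $\Gamma'$, then some order type occurs in both $P(\Gamma)$ and $P(\Gamma')$.*

*Proof.* Let $f_1,\dots,f_n$ witness that $x'$ is a variant. Define linear maps $F_i:V\to V$ by $F_i[c]=[f_i(c)]$. They are injective and preserve signs. Define $W'_i$ from the covering solution of $\Gamma'$ in the same way as $W_i$. For $u\in\mathbb Q^C$ and $1\le t\le n$, put

$$\pi_t(u)=\sum_{i\le t}\sum_{p\in C_i}u_p[x'_p],\qquad U_t=F_tW_t+W'_t .$$

Note that $\dim U_t\le k+k'<K$.

We use the following observation twice. Take a linear combination of the forms of $\Gamma$, with nonnegative coefficients on the inequalities. Suppose that the register variables cancel, leaving $u\cdot y$. Evaluating the contribution of block $i$ at $(\hat x,\hat r)$ gives

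$$g_i:=w_{i-1}+\sum_{p\in C_i}u_p[x_p]-w_i\ \ge\ 0 \tag{3}$$

for some vectors $w_i\in W_i$. Moreover, $g_i>0$ exactly when some inequality of block $i$ has a positive coefficient. The same holds for $\Gamma'$. In particular, if $u\cdot y$ is a combination of the equations of $\Gamma'$, then summing over $i\le t$ gives $\pi_t(u)\in W'_t$.

**The order type.** For $\lambda\in\mathbb Q\cup\{-\infty\}$ and $v\in V$, let $v|_{>\lambda}$ keep only the terms $[c]$ with $c>\lambda$. Define

$$D_\lambda=\{u\in\mathbb Q^C\ \mid\ \pi_t(u)|_{>\lambda}\in U_t|_{>\lambda}\text{ for all }t\}.$$

These subspaces increase with $\lambda$, and $D_\lambda$ contains the unit vector $e_p$ whenever $x'_p\le\lambda$. There are finitely many distinct ones, which we list as $D^1\supsetneq\dots\supsetneq D^m=D_{-\infty}$. For each $j$, choose $\delta^j$ orthogonal to $D^j$ such that

$$\delta^j_p=\delta^j_q\ \text{ only if }\ e_p-e_q\in D^j. \tag{4}$$

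This is possible because a rational vector space is not a finite union of proper subspaces. Let $\sigma$ be the order type obtained by comparing the tuples $(x'_p,\delta^1_p,\dots,\delta^m_p)$ lexicographically.

**The type $\sigma$ occurs in $P(\Gamma')$.** Let $H$ be the space of $y$-parts of solutions of the equations of $\Gamma'$. If $u\in H^\perp$, then $u\cdot y$ is a combination of these equations, so $u\in D_{-\infty}$ by the observation. Hence every $\delta^j$ lies in $H$ and extends to a solution $\bar\delta^j$ of the equations.

Evaluating the covering solution at a large $N$ gives a rational solution of $\Gamma'$ whose $y$-part has the order type of $x'$. Add $\sum_j\varepsilon^j\bar\delta^j$ to it. For small $\varepsilon>0$, the result still solves $\Gamma'$, and its $y$-part has type $\sigma$.

**The type $\sigma$ occurs in $P(\Gamma)$.** Suppose it does not. Then $\Gamma$ is inconsistent with the constraints $y_p-y_q=0$ and $y_p-y_q>0$ that describe $\sigma$. By Motzkin's transposition theorem [12], an unsolvable system of homogeneous equations and strict inequalities has a vanishing linear combination whose coefficients on the inequalities are nonnegative and not all zero.

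In such a combination, the part from $\Gamma$ is some $u\cdot y$ and the part from $\sigma$ is $-u\cdot y$. Let $w_i$ and $g_i$ be as in (3). Call $z\in\mathbb Q^C$ *compatible* if $z_p\le z_q$ whenever $p$ is at most $q$ in $\sigma$. Then:

- (a) $u\cdot z\le0$ for every compatible $z$.
- (b) If all $g_i$ vanish, then $u\cdot z<0$ for every $z$ of type $\sigma$.

Constant vectors are compatible, so (a) gives $\sum_pu_p=0$.

For $1\le i<n$, let $h_i=F_{i+1}w_i-F_iw_i$. Applying $F_i$ to (3) and summing gives

$$\pi_t(u)=F_tw_t+\sum_{i\le t}F_ig_i-\sum_{i<t}h_i. \tag{5}$$

Let $\lambda$ be the largest element of the supports of all $F_ig_i$ and $h_i$, or $-\infty$ if they all vanish. Then

$$\pi_t(u)|_{>\lambda}=(F_tw_t)|_{>\lambda}\quad\text{for all }t. \tag{6}$$

Thus $u\in D_\lambda$, and we let $j$ be the index with $D^j=D_\lambda$. Since $w_n=0$, equation (6) also shows that $u$ sums to zero on each set $\{p\mid x'_p=c\}$ with $c>\lambda$. Consequently it sums to zero on the remaining cells.

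For small $\varepsilon>0$, define

$$z_p=\max(x'_p,\lambda)+\sum_{l=1}^{j}\varepsilon^l\delta^l_p .$$

For $l\le j$ we have $D_\lambda\subseteq D^l$. Hence $\delta^l$ is orthogonal to $u$ and vanishes on the cells with $x'_p\le\lambda$. It follows that $u\cdot z=0$. It also follows that $z$ equals $\lambda$ on those cells. It is larger on the other cells, which it orders lexicographically by $(x'_p,\delta^1_p,\dots,\delta^j_p)$. So $z$ is compatible. We reach a contradiction in each of three cases.

*(Case $\lambda=-\infty$.)* All $g_i$ vanish and $j=m$, so $z$ has type $\sigma$. This contradicts (b).

*(Case where $\lambda$ is finite and in the support of no $h_i$.)* Each $F_ig_i$ is nonnegative and has no term above $\lambda$, so its coefficient at $[\lambda]$ is nonnegative. At least one of these coefficients is positive. By (5) with $t=n$, the sum of $u$ on $\{p\mid x'_p=\lambda\}$ is positive. Hence so is its sum on $\{p\mid x'_p\ge\lambda\}$. The indicator vector of this set is compatible, contradicting (a).

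*(Case where $\lambda$ is in the support of some $h_t$.)* Write $w_t=w^++w^-$, where $w^+$ consists of the $K$ leading terms, or of all terms if there are fewer. By (2), $F_tw^+=F_{t+1}w^+$, so $h_t=F_{t+1}w^--F_tw^-$. Therefore $w^-\ne0$ and $w^+$ has exactly $K$ terms. Since $f_t$ and $f_{t+1}$ are strictly increasing, $\lambda$ lies below the whole support of $F_tw^+$. By (6), the vector $\pi_t(u)|_{>\lambda}$ has at least $K$ terms.

Next, $z$ is a constant vector plus a positive combination of the indicators of its proper nonempty upper level sets $\{p\mid z_p\ge\gamma\}$. These indicators are compatible. By (a) and $u\cdot z=0$, each is orthogonal to $u$. Hence $u$ sums to zero on every level set $\{p\mid z_p=\gamma\}$.

Let $c$ be in the support of $\pi_t(u)|_{>\lambda}$. The set $\{p\mid x'_p=c\}$ is a union of level sets of $z$, and $u$ has nonzero sum on its cells at positions at most $t$. So one of these level sets contains both a cell $p$ at a position at most $t$ and a cell $q$ at a position after $t$. Then $\delta^j_p=\delta^j_q$, and (4) gives $e_p-e_q\in D_\lambda$. Therefore

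$$[c]=\pi_t(e_p-e_q)|_{>\lambda}\in U_t|_{>\lambda}.$$

This holds for at least $K$ values of $c$, contradicting $\dim U_t<K$. ∎

*Proof of Theorem 2.* Take $\Gamma$ for $x\in A$ from Lemma 2, and define $S$ by (2). If a variant $x'$ were in $B$, Lemma 2 would give a $k'$-chain $\Gamma'$ covering it with $P(\Gamma')\subseteq B$. By Lemma 4, some order type would occur in both $A$ and $B$. This is impossible, since they are disjoint and order-invariant. ∎

## 5 Inexpressibility Results

By Theorem 1, lower bounds can be proved without reasoning about arithmetic. Let $R$ be order-invariant, $x\in R$ and $1\le t<n$. An interval $J\subseteq\mathbb Q$ is *critical at $t$* if there is a strictly increasing $f$, equal to the identity outside $J$, such that applying $f$ to all entries after position $t$ takes $x$ out of $R$. An integer $c$ is *critical* if $(c-\frac12,c+\frac12)$ is.

**Lemma 5.** *If $x$ has $m$ disjoint critical intervals at $t$, then every certificate for $x\in R$ has width at least $m$.*

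*Proof.* If $S_t$ misses a critical interval, take $f_i=\mathrm{id}$ for $i\le t$ and $f_i=f$ for $i>t$. This gives an $S$-variant outside $R$. ∎

### 5.1 Standard Operations on Lists

Let $\mathit{merge}$ be the merging function of merge sort. Let $\mathit{filter}(P,X)$ keep the entries of $X$ that exceed all entries of $P$.

**Theorem 3.** *With guards in linear integer arithmetic, none of the relations in Table 1 is in $\Sigma_1^{\mathrm{sar}}$.*

**Table 1.** Witnesses, where $\mathit{Lo}=[1,\dots,m]$, $\mathit{Hi}=[m+1,\dots,2m]$ and $\mathit{All}=[1,\dots,2m]$.

| Relation | Witness |
|---|---|
| $\mathit{append}(X,Y)=Z$; $\mathit{merge}(X,Y)=Z$ | $(\mathit{Lo},\mathit{Hi},\mathit{All})$ |
| $\mathit{drop}(j,X)=Y$ | $(m,\mathit{All},\mathit{Hi})$ |
| $\mathit{filter}(P,X)=Y$ | $([m],\mathit{All},\mathit{Hi})$ |
| $\mathit{reverse}(X)=Y$; $\mathit{sort}(X)=Y$; $X$ is a permutation of $Y$ | $([2m,\dots,1],\mathit{All})$ |
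| $X$ has no repeated entry | $[1,3,\dots,2m-1,2,4,\dots,2m]$ |

*Proof.* All these relations are order-invariant. We first show that each would be in $\Delta_1^{\mathrm{sar}}$ if it were in $\Sigma_1^{\mathrm{sar}}$. For the graph of a total function $f$, the complement is $\exists Y'.\,f(\tilde X)=Y'\wedge Y'\ne Y$. The complements of the two remaining relations are in $\Sigma_1^{\mathrm{sar}}$ by Example 1 and Proposition 1.

In the first four rows, every entry of $\mathit{Hi}$ is critical at position $m$. In the last row, the intervals $(2i-\frac32,2i+\frac12)$ for $1\le i\le m$ are critical at $m$, since $2i$ can be moved to $2i-1$. By Lemma 5 the widths are unbounded, so Theorem 1 excludes membership in $\Delta_1^{\mathrm{sar}}$. ∎

**Remark 1.** The restriction to linear guards is necessary. With multiplication, a pairing function can accumulate the whole input into one integer. The counter machine simulation in Proposition 1 then defines every r.e. relation.

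### 5.2 The Role of the Negation

For a list $X$ of length $n$, let $\mathit{mis}(X)$ be the number of $i\le n/2$ with $X[i]\ne X[n+1-i]$.

**Proposition 2.** *The order-invariant predicate $\mathit{mis}(X)\ne1$ is in $\Sigma_1^{\mathrm{sar}}$ but has no comparison definition. Its negation is not in $\Sigma_1^{\mathrm{sar}}$.*

*Proof.* The predicate holds if and only if $\mathit{mis}(X)\ge2$, or the first $\lfloor n/2\rfloor$ entries and the last $\lfloor n/2\rfloor$ entries have the same sum. The first condition is decidable and has width at most 2, by a constant trace holding one value from each of two mismatches. So it is in $\Sigma_1^{\mathrm{sar}}$ by Proposition 1. The second is checked by guessing $n$ and keeping a counter and a running sum in auxiliary lists.

In $[1,\dots,m,m,\dots,1]$, every value is critical at $m$, so the width is unbounded. Proposition 1 and Theorem 1 give the two negative claims. ∎

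The same idea shows that, for $k=k'$, the bound of Theorem 2 is optimal up to a constant factor.

**Proposition 3.** *For all $a,b\ge1$, there is an order-invariant $\Delta_1^{\mathrm{sar}}$ predicate of dimension at most $2a+1$, with a complement of dimension at most $b+1$, that requires width $ab$.*

*Proof.* Divide the mirror pairs of a list of length $2ab$ into $a$ groups of $b$ pairs. The predicate says that $X$ has length $2ab$ and that no group contains exactly one mismatch. It is in $\Delta_1^{\mathrm{sar}}$ by Theorem 1, because only one length matters.

On both sides, one register holds a guess from a finite set. To verify the predicate, use two more registers per group. They hold either the running difference between the sums of the two halves of the group, or the earlier entries of two guessed mismatches. To verify the complement, guess a group and its mismatch, and hold the $b$ earlier entries of that group. Finally, in $[1,\dots,ab,ab,\dots,1]$ all $ab$ values are critical at the middle. ∎

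### 5.3 An Application to CHC Solving

When the clauses only compare elements, a learner might try only order-invariant candidate models. The following clauses show that this loses solutions. They say that two reversals of one list cannot differ in exactly one position.

$$\begin{aligned}
\mathit{Rev}(\mathit{nil},Z,Z)&\Leftarrow\top\\
\mathit{Rev}(\mathit{cons}(x,X),Z,Y)&\Leftarrow \mathit{Rev}(X,\mathit{cons}(x,Z),Y)\\
\mathit{One}(\mathit{cons}(x,X),\mathit{cons}(y,X))&\Leftarrow x\ne y\\
\mathit{One}(\mathit{cons}(x,X),\mathit{cons}(x,Y))&\Leftarrow \mathit{One}(X,Y)\\
\bot&\Leftarrow \mathit{Rev}(X,\mathit{nil},Y)\wedge \mathit{Rev}(X,\mathit{nil},Y')\wedge \mathit{One}(Y,Y')
\end{aligned}$$

**Proposition 4.** *With guards in linear integer arithmetic, these clauses have a $\Delta_1^{\mathrm{sar}}$ model. They have no model in which $\mathit{Rev}$ is both in $\Delta_1^{\mathrm{sar}}$ and order-invariant.*

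*Proof.* Interpret $\mathit{Rev}(X,Z,Y)$ as $\mathit{sum}(X)+\mathit{sum}(Z)=\mathit{sum}(Y)$, and $\mathit{One}(X,Y)$ as $\mathit{sum}(X)\ne\mathit{sum}(Y)$. Every clause holds. Both predicates and their negations are definable with running sums.

In any model, $\mathit{Rev}(X,\mathit{nil},\mathit{reverse}(X))$ holds, and $\mathit{One}$ holds of all lists of equal length that differ in exactly one position. Hence $\mathit{Rev}(X,\mathit{nil},Y')$ fails whenever $Y'$ is $\mathit{reverse}(X)$ with one entry changed. If $\mathit{Rev}$ is order-invariant, every entry of $\mathit{Hi}$ is therefore critical at $m$ for $([2m,\dots,1],\mathit{nil},\mathit{All})$. By Lemma 5 and Theorem 1, $\mathit{Rev}$ is not in $\Delta_1^{\mathrm{sar}}$. ∎

## 6 Related Work

SARs, the classes $\Sigma_1^{\mathrm{sar}}$ and $\Delta_1^{\mathrm{sar}}$, and the use of lists to log counters are due to Shimoda et al. [13]. Kaszycki, Mansutti and Starchak [6] recently characterized a class of parametric symbolic automata by parametric Büchi arithmetic. Their automata read digit encodings of numbers and do not have the unbounded registers that shifted auxiliary lists provide.

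Removing arithmetic from order-invariant computations is an old theme, and the use of widely separated inputs comes from that literature. Moran, Snir and Manber [11] used Ramsey's theorem to replace bounded-arity queries in decision trees by order queries. Benedikt et al. [3] and Baldwin and Benedikt [2] proved collapse theorems for generic first-order database queries. In our setting a register may depend on all entries, and the resource to be preserved is memory at every position. Proposition 2 shows that the direct analogue of these theorems fails for $\Sigma_1^{\mathrm{sar}}$. The additional ingredient here is Lemma 4, which perturbs a run for the negation.

The form of our assumption has two precedents. Aho, Ullman and Yannakakis [1] bounded deterministic communication in terms of the product of the nondeterministic costs of a problem and its complement. Klin, Lasota and Toruńczyk [8] showed that a data language is deterministic if it and its complement are recognized by register automata without guessing. Those results remove nondeterminism, whereas ours keeps it and removes arithmetic. The register automata of Chen et al. [4] separate registers that are compared from registers that hold linear combinations, and the latter cannot occur in guards. SARs impose no such restriction.

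Kostyukov, Mordvinov and Fedyukovich [9] compared elementary and regular representations of invariants over algebraic data types. Abstraction of lists by sums and other catamorphisms is an established technique in CHC solving [5, 7], and the model in Proposition 4 is of that kind. What the proposition adds is that no order-invariant $\Delta_1^{\mathrm{sar}}$ model can replace it.

## 7 Conclusion

For linear guards, we have characterized the order-invariant $\Delta_1^{\mathrm{sar}}$ predicates by decidability and bounded certificate width. Arithmetic on elements is unnecessary for defining such a predicate together with its negation. It can be necessary for defining one side alone, and a CHC model may have to give up order invariance.

The results concern expressive power only. The automata of Proposition 1 simulate counter machines and need not be easy for a solver. We leave open whether equality tests alone suffice for $\Delta_1^{\mathrm{sar}}$ predicates that are invariant under all permutations of the integers.

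## A Supplementary Material for Section 4

*Proof of Lemma 1.* Let $\exists\tilde z\,\exists\tilde Z.\,R_M(\tilde T,\tilde t)$ define $R$. Let $d$ exceed the number of occurrences of $\mathit{cons}$, $\mathit{head}$ and $\mathit{tail}$ in the formula. For $i\ge1$ we have

$$\mathit{tail}(T)[i]=T[i+1],\qquad \mathit{cons}(t,T)[1]=t,\qquad \mathit{cons}(t,T)[i+1]=T[i],$$

and $\mathit{head}(T)$ is determined by $T[1]$. By induction on terms, $\tilde t$ and $\tilde T[i]$ are Presburger-definable functions of the following data:

- the time $i$ and the values of all integer variables;
- for each free or bound list variable $Z$, the *prefix* $Z[1],\dots,Z[d]$ and the *window* $Z[i-d],\dots,Z[i+d]$.

A *configuration* consists of these data and a state of $M$. Representing each possibly padded entry by two integers, we encode it by a fixed number $k$ of integers.

A configuration is *initial* if its time is 0, its state is initial, its windows agree with its prefixes and are padded at nonpositive indices, and no integer follows $\square$ in a prefix.

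A *step* increments the time and keeps the integer variables and prefixes. It shifts each window, appending an arbitrary entry that must be $\square$ if its predecessor is. It then takes a transition of $M$ on the new letter, or keeps the state if that letter is entirely padded.

A configuration is *final* if its time exceeds $d$, its windows are entirely padded and its state is accepting. All three notions are Presburger-definable. Sequences of steps from an initial to a final configuration describe exactly the satisfying assignments with their accepting runs, and they can be prolonged arbitrarily.

Fix a shape with $n\ge1$. Let $\Phi(x,r)$ say that $r$ is reached in $n$ steps from an initial configuration with the given integer arguments, and that at each time $1\le i\le n$ the $i$-th entries of the free lists are those of $x$, including padding. Let $E$ be the set of configurations at time $n$ in which the free lists are padded at index $n+1$ and from which a final configuration is reachable. Then

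$$x\in R\iff\exists r\in E.\ \Phi(x,r).$$

The set $E$ need not be Presburger-definable. However, the inputs of this shape in $R$ form a finite union of order types, so

$$E'=\{r\mid\forall x.\ \Phi(x,r)\Rightarrow x\in R\}$$

is Presburger-definable. Since $E\subseteq E'$, the equivalence remains true with $E'$ in place of $E$.

Take $\varphi_i$ to describe step $i$ and its agreement with $x$. Quantify the initial configuration inside $\varphi_1$, and quantify the configuration at time $n$, with its membership in $E'$, inside $\varphi_n$. This gives (1). ∎
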